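# How much dependence do nonlinear additive functional principal components explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear additive functional principal component analysis reduces $p$ random functions to $d$ scores. We ask how nearly independent the functions can be made by conditioning on these scores, with dependence measured by the average conditional Hilbert–Schmidt independence criterion. Conditioning on the exact scores can leave dependence of constant order, however small the next eigenvalue is, but a suitable coarsening of the scores succeeds. Without assuming any model, we determine the worst-case residual dependence up to absolute constants. If the normalized $(d+1)$th eigenvalue is at most $\epsilon$, it is $\epsilon^{4/(d+4)}/\min\{d,\log(1/\epsilon)\}$. If the sum of the squared discarded eigenvalues is at most $\epsilon$, the rate is the same for $d\ge4$ but becomes $\epsilon^{8/(d+12)}$ for $d\le3$. If the discarded variance is at most $\epsilon$, the rate is $\epsilon^{4/3}$. We also give a sample-level procedure with an observable bound that does not depend on $p$.

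**Keywords:** Conditional independence; Functional data analysis; Latent class model; Principal component analysis; Reproducing kernel Hilbert space

## 1. Introduction

Vector-valued functional data, such as multichannel electroencephalograms, contain many dependent random functions for each subject. When such data are reduced to a few scores, one hopes that the scores account for the dependence. The classical expression of this hope is local independence: given the common factors, the observed variables should be independent.

Song and Li [20] introduced nonlinear additive functional principal component analysis (NAFPCA) to accommodate nonlinear relations among random functions $X^1,\ldots,X^p$. Each function is mapped into its own reproducing kernel Hilbert space (RKHS), and the covariance operator $\Sigma_{XX}$ on the direct sum of these spaces is diagonalized. The squared Hilbert–Schmidt norm of its $(i,j)$th block is the Hilbert–Schmidt independence criterion (HSIC) of $X^i$ and $X^j$ [7]. Thus the operator that defines the components also measures dependence. It is natural to ask whether its off-diagonal blocks become small once we condition on the leading components.

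In this paper we answer this question. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_{XX}/p$. Let $D_d$ be the least average conditional HSIC attainable by conditioning on a function, possibly randomized, of the first $d$ components. For $0<\epsilon\le1/(d+1)$, its supremum over $p$ and over all distributions has the following order.

| Information on the spectrum | Worst-case order of $D_d$ |
|---|---|
| $\lambda_{d+1}\le\epsilon$ | $\epsilon^{4/(d+4)}/\min\{d,\log(1/\epsilon)\}$ |
| $\sum_{k>d}\lambda_k^2\le\epsilon$, with $d\ge4$ | $\epsilon^{4/(d+4)}/\min\{d,\log(1/\epsilon)\}$ |
| $\sum_{k>d}\lambda_k^2\le\epsilon$, with $d\le3$ | $\epsilon^{8/(d+12)}$ |
| $\sum_{k>d}\lambda_k\le\epsilon$ | $\epsilon^{4/3}$ |

A drop in the scree plot therefore forces an approximate latent class structure. The strength of this implication suffers from a curse of dimensionality in $d$, although it is unaffected by $p$.

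Several lines of earlier work are related. Chamberlain and Rothschild [3] derived an approximate linear factor structure from a bounded $(d+1)$th eigenvalue. Their conclusion concerns residual covariances, not conditional distributions. The additive conditional independence of Li, Chun and Zhao [13] is also defined through projections. In item response theory, Stout [21], Junker [12], and Zhang and Stout [24] studied conditional covariances given a latent trait or a test score, under assumptions on the response model.

Model-free results begin with the pinning lemma of Montanari [15] and Raghavendra and Tan [18]; see also Eldan [5]. For binary variables it produces $K$ classes within which the average squared covariance is $O(1/\log K)$. These classes are not functions of the principal components, and the bound does not use the spectrum.

The closest work is that of Boedihardjo, Strohmer and Vershynin [1,2] and Jain, Sah and Sawhney [11] on covariance loss. For a bounded random vector $Y$ they control $\|E\operatorname{var}(Y|S)\|_{\rm HS}$, and [1,11] do so by partitioning the leading principal components. There the expectation is inside the norm, so dependence of opposite signs in different classes cancels, and a finer partition is always better. Conditional independence requires the expectation outside the norm. Refinement can then be harmful, and our rates describe the resulting trade-off. To our knowledge this trade-off has not been determined before, even for binary variables.

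Section 2 formulates the problem and proves the upper bounds, and Section 3 proves matching lower bounds. Section 4 treats estimated components. Section 5 gives the asymptotic consequences, and Section 6 concludes.

## 2. Population-level development

### 2.1. Residual dependence

Let $X=(X^1,\ldots,X^p)$, where $X^i$ is a random element of a separable Hilbert space $\mathscr H_i$. Let $\mathfrak M_i$ be the RKHS of $\kappa_i(a,b)=\exp(-\gamma_i\|a-b\|^2)$, where $\gamma_i>0$, and let $\mathfrak M=\oplus_i\mathfrak M_i$. Put
$$\Phi=p^{-1/2}\big(\kappa_1(\cdot,X^1),\ldots,\kappa_p(\cdot,X^p)\big),\qquad \Sigma=\operatorname{var}(\Phi)=\Sigma_{XX}/p.$$
Then $\|\Phi\|=1$, which is the only property of the kernels used in our upper bounds.

Let $(\lambda_k,\phi^{(k)})$ be the eigenpairs of $\Sigma$, with ties broken arbitrarily. The $k$th principal component is $\phi^{(k)}(X)=p^{1/2}\langle\phi^{(k)},\Phi\rangle$. Let $\Pi$ be the projection onto the first $d\ge1$ eigenfunctions, and write
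$$V=\Pi\Phi,\qquad W=\Phi-V.$$
We identify $V$ with the vector of normalized scores, which lies in the unit ball of $\mathbb R^d$.

For a random variable $S$, let $\Sigma_{X^iX^j|S}$ be the covariance operator under the conditional distribution of $X$ given $S$. It vanishes almost surely if and only if $X^i$ and $X^j$ are independent given $S$. This is because $\kappa_i\kappa_j$ is a Gaussian kernel on a separable Hilbert space, and hence is characteristic [23].

**Definition 1.** A *summary* is a random variable $S=g(V,\omega)$, where $g$ is a measurable map into a standard Borel space and $\omega$ is uniform on $[0,1]$ and independent of $X$. The *residual dependence* is
$$D(S)=p^{-2}\sum_{i\ne j}E\|\Sigma_{X^iX^j|S}\|_{\rm HS}^2,\qquad D_d=\inf\{D(S):S\text{ is a summary}\}.$$

Write $Q(Y|S)=E\|\operatorname{var}(Y|S)\|_{\rm HS}^2$. Each diagonal block $\Sigma_{X^iX^i|S}$ has trace at most one, so
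$$D(S)\le Q(\Phi|S)\le D(S)+1/p.\tag{1}$$

For $0<\epsilon\le1/(d+1)$ we consider three conditions:
$$\text{(C1)}\ \ \lambda_{d+1}\le\epsilon,\qquad \text{(C2)}\ \ \sum_{k>d}\lambda_k^2\le\epsilon,\qquad \text{(C3)}\ \ \sum_{k>d}\lambda_k\le\epsilon.$$
Since $\operatorname{tr}\Sigma\le1$, condition (C1) implies (C2), and both always hold with $\epsilon=1/(d+1)$. Condition (C3) holds whenever the first $d$ components explain a proportion $1-\epsilon$ of the variance. With $L=\log(1/\epsilon)$, define
$$r_1=\frac{\epsilon^{4/(d+4)}}{\min(d,L)},\qquad r_2=\begin{cases}\epsilon^{8/(d+12)},&d\le3,\\ r_1,&d\ge4,\end{cases}\qquad r_3=\epsilon^{4/3}.$$
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Theorem 1.** *Let $k\in\{1,2,3\}$. For every $p$ and every distribution satisfying* (C$k$), *there is a summary $S$ such that $D(S)\le Q(\Phi|S)\lesssim r_k$.*

### 2.2. Construction of the summaries

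The first lemma bounds the cost of using many classes. It holds for any orthogonal projection $\Pi$.

**Lemma 1.** *For any $S$, we have $Q(\Phi|S)\le2Q(V|S)+2Q(W|S)$. If $S$ takes at most $K$ values, then $Q(W|S)\le K\|\operatorname{var}(W)\|_{\rm op}$. If $S$ is uniform on $K$ values, then $Q(W|S)\le K\|\operatorname{var}(W)\|_{\rm HS}^2$.*

**Proof of Lemma 1.** If $Y'$ is an independent copy of $Y$, then
$$\|\operatorname{var}(Y)\|_{\rm HS}^2=E\langle Y-EY,Y'-EY\rangle^2.\tag{2}$$
Apply this conditionally to $\Phi$ and split the inner product into its $V$ and $W$ parts. This gives the first assertion.

Let $w_s=P(S=s)>0$ and $\Lambda_s=w_s\operatorname{var}(W|S=s)$. These operators are positive semidefinite, $\operatorname{tr}\Lambda_s\le w_s$, and $\sum_s\Lambda_s\preceq\operatorname{var}(W)$. Hence
$$Q(W|S)=\sum_sw_s^{-1}\|\Lambda_s\|_{\rm HS}^2\le\sum_s\|\Lambda_s\|_{\rm op}\le K\|\operatorname{var}(W)\|_{\rm op}.$$
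If $w_s=1/K$, use instead $\sum_s\|\Lambda_s\|_{\rm HS}^2\le\|\sum_s\Lambda_s\|_{\rm HS}^2\le\|\operatorname{var}(W)\|_{\rm HS}^2$. □

By volume comparison, the unit ball of $\mathbb R^d$ is covered by $K$ balls of radius $3K^{-1/d}$. If $S$ is the center nearest to $V$, then $\operatorname{tr}\operatorname{var}(V|S)\le9K^{-2/d}$. Thus Lemma 1 gives
$$Q(\Phi|S)\le162K^{-4/d}+2K\|\operatorname{var}(W)\|_{\rm op}.\tag{3}$$

To use (C2), and to obtain the correct dependence on $d$, we need classes of equal probability. Part (a) of the next lemma is a greedy construction familiar from uniform quantization [4]. The critical case $d=4$ of part (b) uses stratification along a space-filling curve, as in [9].

**Lemma 2.** *For each integer $N\ge1$, either of the following can be achieved by a summary $T$ that is uniform on $\{1,\ldots,N\}$. Here $\Delta_k$ is the diameter of the support of $V$ given $T=k$.*

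*(a) $\Delta_k\le6k^{-1/d}$ for all $k$.*

*(b) $N^{-1}\sum_k\Delta_k^4\lesssim N^{-4/d}$, provided that $d\ge4$.*

**Proof of Lemma 2.** Any decomposition of the law $\mu$ of $V$ into measures $\mu_k$ of mass $1/N$ defines a summary through $P(T=k|V)=(d\mu_k/d\mu)(V)$. We construct $\mu_N,\ldots,\mu_1$ in this order. When mass $k/N$ remains, some ball of radius $3k^{-1/d}$ carries remaining mass at least $1/N$. Remove a submeasure $\mu_k$ of mass $1/N$ supported in that ball. This proves (a).

For $d\ge5$, part (b) follows from $\sum_{k\le N}k^{-4/d}\le5N^{1-4/d}$. For $d=4$, there is a surjection $\Gamma:[0,1]\to[-1,1]^4$ with $\|\Gamma(s)-\Gamma(t)\|\lesssim|s-t|^{1/4}$ [14]. The map $v\mapsto\min\Gamma^{-1}(v)$ is lower semicontinuous, hence measurable. Cut the distribution of $\min\Gamma^{-1}(V)$ at its $N$-quantiles, splitting atoms at random. The $N$ intervals have total length at most one, so $\sum_k\Delta_k^4\lesssim1$. □

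The next lemma is a balanced form of pinning. It combines the potential argument of [15,18] with the random hyperplanes of [6], which [2] applied to covariance loss.

**Lemma 3.** *Let $Y$ be a finite-dimensional random vector whose support has diameter at most $\Delta$. For each integer $J\ge1$ there is a randomized function $S$ of $Y$, uniform on $2^J$ values, such that $Q(Y|S)\le\pi\Delta^4/J$.*

**Proof of Lemma 3.** Assume $\Delta>0$. Let $\xi=Y-EY$, so that $\|\xi\|\le\Delta$, and put $s_g=\operatorname{sign}\langle g,\xi\rangle$. For a standard Gaussian vector $g$, Grothendieck's identity, the inequality $t\arcsin t\ge t^2$, and (2) give
$$E_g\|E(s_g\xi)\|^2=\frac2\pi E\left[\langle\xi,\xi'\rangle\arcsin\frac{\langle\xi,\xi'\rangle}{\|\xi\|\|\xi'\|}\right]\ge\frac{2\|\operatorname{var}(Y)\|_{\rm HS}^2}{\pi\Delta^2}.$$
The integrand is read as zero if $\xi$ or $\xi'$ vanishes.

Fix a $g$ for which this lower bound holds. Draw a sign $\sigma$ with $E(\sigma|Y)=(s_g-Es_g)/2$. Then $\sigma$ is fair and $E(\xi|\sigma)=\sigma E(s_g\xi)/2$. Conditioning on $\sigma$ therefore lowers the expected trace of the variance by at least $\|\operatorname{var}(Y)\|_{\rm HS}^2/(2\pi\Delta^2)$.

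Repeat this within every class, and let $S_j$ consist of the first $j$ signs. Telescoping gives
$$\sum_{j=0}^{J-1}Q(Y|S_j)\le2\pi\Delta^2\operatorname{tr}\operatorname{var}(Y)\le\pi\Delta^4.$$
Choose the best $j$, and append $J-j$ independent fair signs. □

**Proof of Theorem 1.** *Conditions* (C1) *and* (C2), *with $d\ge4$.* It suffices to treat (C2). Apply Lemma 3 within each class of Lemma 2(b). The resulting summary is uniform on $N2^J$ values, so Lemma 1 gives
$$Q(\Phi|S)\lesssim J^{-1}(N^{-4/d}+Nx),\qquad x=J2^J\epsilon.$$
Take $J=\lceil\min(d,L)/2\rceil$. Since $J2^J\le4^J\le4\cdot2^{\min(d,L)}$, we have both $x\le4$ and $x\le2^{d+2}\epsilon$. With $N=\lceil x^{-d/(d+4)}\rceil$,
$$N^{-4/d}+Nx\le6x^{4/(d+4)}\le96\,\epsilon^{4/(d+4)}.$$

*Condition* (C1), *with $d\le3$.* Use (3) with $K=\lceil\epsilon^{-d/(d+4)}\rceil$.

*Condition* (C2), *with $d\le3$.* Here we dissolve the widest classes. For integers $1\le j\le K$, take $T$ from Lemma 2(a) with $N=K+j$. Set $S=T$ if $T>j$. Otherwise draw $S$ independently and uniformly from $\{j+1,\ldots,N\}$.

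Then $S$ is uniform on $K$ values and $P(T\le j|S)=j/N$. Hence $\operatorname{tr}\operatorname{var}(V|S=k)\le\Delta_k^2+4j/N$. By Lemma 1,
$$Q(\Phi|S)\lesssim\frac1K\sum_{k>j}k^{-4/d}+\frac{j^2}{K^2}+K\epsilon\lesssim\frac{j^{1-4/d}}K+\frac{j^2}{K^2}+K\epsilon.$$
Put $h=\epsilon^{-1/(d+12)}$, $j=\lceil h^d\rceil$ and $K=\lceil h^{d+4}\rceil$. Each of the last three terms is at most $4h^{-8}=4r_2$.

*Condition* (C3). Let $\psi(V)=E(\|W-EW\|^2|V)$, so that $E\psi(V)\le\epsilon$. Let $G=\{\psi(V)\le\epsilon^{1/3}\}$. Then $\theta=P(G^c)\le\epsilon^{2/3}<1$. On $G$ set $S=V$. On $G^c$ draw $S$ independently from the law of $V$ given $G$.

The event $G$ is independent of $S$, and $\|\Phi-S-EW\|^2\le8$. Therefore
$$\operatorname{tr}\operatorname{var}(\Phi|S)\le E(\|\Phi-S-EW\|^2|S)\le(1-\theta)\psi(S)+8\theta.$$
It follows that $Q(\Phi|S)\le2E\{\psi(V)^21_G\}+128\theta^2\le130\epsilon^{4/3}$. □

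### 2.3. Joint independence

The same summaries control dependence among more than two functions. The summands below are conditional versions of the joint independence criterion of [17]. The bound is an analogue of the tensorization principle of [1].

**Proposition 1.** *Write $F_i=\kappa_i(\cdot,X^i)$. For any $S$ and any $s\ge2$,*
$$p^{-s}\sum_{i_1,\ldots,i_s\ \mathrm{distinct}}E\Big\|E\Big(\bigotimes_{k=1}^sF_{i_k}\Big|S\Big)-\bigotimes_{k=1}^sE(F_{i_k}|S)\Big\|^2\le\binom s2^2Q(\Phi|S).$$

**Proof of Proposition 1.** Work conditionally on $S$, and write $\Phi=\mu+\xi$ with $E\xi=0$. The normalized sum over all tuples equals $\|E\Phi^{\otimes s}-\mu^{\otimes s}\|^2$. In the expansion of $(\mu+\xi)^{\otimes s}$, the terms containing exactly one $\xi$ have mean zero.

Group the terms containing at least two by the first two positions $a<b$ at which $\xi$ occurs. Up to a permutation of factors, each group sums to $\mu^{\otimes(b-2)}\otimes\xi\otimes\xi\otimes\Phi^{\otimes(s-b)}$. Its mean has squared norm
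$$\|\mu\|^{2(b-2)}E\{\langle\xi,\xi'\rangle^2\langle\Phi,\Phi'\rangle^{s-b}\}\le E\langle\xi,\xi'\rangle^2.$$
Apply (2) and the triangle inequality, and average over $S$. □

## 3. Optimality of the rates

**Theorem 2.** *Suppose the spaces $\mathscr H_i$ are infinite-dimensional, and fix any $\gamma_i>0$. There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $0<\epsilon\le1/(d+1)$ and $k\in\{1,2,3\}$. Suppose $p\ge C_0/\epsilon$ if $k\le2$, and $p\ge C_0\epsilon^{-4/3}$ if $k=3$. Then some finitely supported distribution satisfies* (C$k$), *$\lambda_d>\lambda_{d+1}$, and*
$$D_d\gtrsim r_k.$$
*For $k=1$ it can be chosen so that, in addition, $D(V)\ge1/512$.*

The examples contain a random sign whose effect on the functions differs at each value of the scores. Averaging over the scores spreads this effect among small eigenvalues, while conditioning too finely concentrates it again.

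### 3.1. Two auxiliary results

We first turn categorical variables into random functions. Represent a label $y$ in $\mathscr H_i$ by $\{\log2/(2\gamma_i)\}^{1/2}f_y$, where the $f_y$ are orthonormal. The kernel between distinct labels is then $1/2$. Up to a translation and an isometry, the feature of $y$ is $e_y/\sqrt2$, where $e_y$ is a standard basis vector. We write $\cong$ for such identifications. They preserve the nonzero eigenvalues, the centered scores, and $Q$.

Let $Z$ be a finitely valued random variable. A *block of size $m$ with frequencies $w(Z)$* is a set of $m$ components whose labels, given $Z$, form a uniformly random arrangement containing label $y$ exactly $mw_y(Z)$ times. Distinct blocks are independent given $Z$, and components outside all blocks are constant.

**Lemma 4.** *For blocks of sizes $m_b$ with frequencies $w_b(Z)$,*
$$\Phi\cong\Big(\big(\sqrt{m_b/(2p)}\,w_b(Z)\big)_b,\ \zeta\Big),$$
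*where $E(\zeta|Z)=0$, $\|\operatorname{var}\zeta\|_{\rm op}\le1/p$ and $\|\operatorname{var}\zeta\|_{\rm HS}^2\le1/p$.*

**Proof of Lemma 4.** A block contributes $(2p)^{-1/2}(e_{y_1},\ldots,e_{y_m})$. Its projection onto the vectors of the form $(v,\ldots,v)$ is $(2p)^{-1/2}(w,\ldots,w)$. The remainder vanishes if $m=1$. Otherwise it has conditional mean zero and conditional variance
$$\frac1{2p}\,\frac m{m-1}\Big(I_m-\frac{11^{\mathsf T}}m\Big)\otimes\{\operatorname{diag}(w)-ww^{\mathsf T}\}\preceq I/p.$$
Remainders from different blocks are uncorrelated. The last assertion follows from $\operatorname{tr}\operatorname{var}\zeta\le1$. □

The next lemma says that a distribution on a separated set cannot have both small variance and small atoms.

**Lemma 5.** *Let $M\ge1$. Let $U$ take finitely many values in $\mathbb R^\ell$, at mutual distances at least $\rho=\sqrt\ell M^{-1/\ell}/20$. Then*
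$$\ell^{-2}\|\operatorname{var}U\|_{\rm HS}^2+\sum_uP(U=u)^2\gtrsim\ell^{-1}M^{-4/(\ell+4)}.$$

**Proof of Lemma 5.** Let $R^2=2\operatorname{tr}\operatorname{var}U$. The closed ball of radius $R$ about $EU$ has probability at least $1/2$. If it contains $n_0$ values of $U$, then $\sum_uP(U=u)^2\ge1/(4n_0)$. If $2R<\rho$, then $n_0=1$ and we are done.

Otherwise, volume comparison gives $n_0\le(4R/\rho)^\ell=Mz^\ell$, where $z=80R/\sqrt\ell$. Also,
$$\ell^{-2}\|\operatorname{var}U\|_{\rm HS}^2\ge\ell^{-3}(\operatorname{tr}\operatorname{var}U)^2\gtrsim z^4/\ell.$$
The result follows from $\max(z^4,M^{-1}z^{-\ell})\ge M^{-4/(\ell+4)}$. □

### 3.2. Least favorable distributions

**Proof of Theorem 2.** We have $r_1,r_2\ge\epsilon/5$. By (1), for $C_0$ large it therefore suffices to show that $Q(\Phi|S)\gtrsim r_k$ for every summary.

*A common construction for* (C1) *and* (C2). The parameters $\ell\le d$, $M$ and $\theta\in(0,1]$ are chosen below. Put $m=\lfloor p/(4\ell)\rfloor$ and $m'=2M\lfloor p/(4M)\rfloor$. Let $\mathcal C$ be a set of $M$ points in $[1/2,1]^\ell\cap(m^{-1}\mathbb Z)^\ell$, separated as in Lemma 5.

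With probability $\theta$ let $U$ be uniform on $\mathcal C$, and otherwise let $U=0$. Let $A=1\{U\ne0\}$, let $B$ be an independent fair sign, and put $Z=(U,B)$. We use the following blocks, which occupy at most $3p/4$ components:

1. For each $j\le\ell$, a two-label block of size $m$ with frequencies $(U_j,1-U_j)$.
2. A block of size $m'$ with labels in $\mathcal C\times\{-1,1\}$. If $A=1$, all its labels equal $(U,B)$. If $A=0$, its frequencies are uniform.

Apply Lemma 4 and the isometry $e_{(u,b)}\mapsto(e_u,be_u)/\sqrt2$. With $\bar e=M^{-1}\sum_{u\in\mathcal C}e_u$, we obtain
$$\Phi\cong\big(\alpha U,\ \beta A(e_U-\bar e),\ \beta ABe_U,\ \zeta\big),\tag{4}$$
where $\alpha^2=m/p\ge1/(8\ell)$ and $\beta^2=m'/(4p)\in[1/16,1/8]$.

Put $\nu=\beta^2\theta/M$. The second part of (4) has variance at most $\nu I_M$, and the third has variance $\nu I_M$. The third and fourth parts are uncorrelated with each other and with every function of $U$. Consequently, if
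$$1/p\le\nu<\lambda_d,\tag{5}$$
the first $d$ scores are functions of $U$. For every summary $S$, the sign $B$ is then independent of $(U,S)$. The conditional variances of the first and third parts give
$$\|\operatorname{var}(\Phi|S)\|_{\rm HS}^2\ge\alpha^4\|\operatorname{var}(U|S)\|_{\rm HS}^2+\beta^4\sum_{u\in\mathcal C}P(U=u|S)^2.\tag{6}$$

*Condition* (C1). Take $\theta=1$, $M=\lceil1/\epsilon\rceil\ge d+1$ and $\ell=\min(d,\lceil L\rceil)$.

A ball of radius $2\rho$ has volume at most $(10\rho/\sqrt\ell)^\ell=2^{-\ell}/M$. Hence a maximal $2\rho$-separated subset of $[1/2,1]^\ell$ has at least $M$ points. Keep $M$ of them, and round their coordinates up to $m^{-1}\mathbb Z$. Distances change by at most $\sqrt\ell/m$. This is at most $\rho$ for $C_0$ large, because $\ell M^{1/\ell}\le M+\ell-1\le2M$. This constructs $\mathcal C$.

The centered coordinates of $U$ span a space of dimension at most $d$. The centered indicators $1\{U=u\}$ span the whole space of centered functions of $U$, which has dimension $M-1\ge d$. Choose at most $d\le p/4$ indicators that raise the first dimension to exactly $d$, and use them as additional blocks of size one. This appends functions of $U$ to the first part of (4), and leaves the derivation of (6) unchanged.

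The centered Gram matrix of the first two parts over $\mathcal C$, divided by $M$, is now
$$H+\nu(I_M-11^{\mathsf T}/M),$$
where $H$ is positive semidefinite of rank $d$ and $H1=0$. Exactly $d$ of its eigenvalues exceed $\nu$. Since $1/p\le\nu$ for $C_0$ large, we have $\lambda_d>\lambda_{d+1}=\nu$. Thus (5) and (C1) hold.

Apply Lemma 5 conditionally in (6) to obtain
$$Q(\Phi|S)\gtrsim\ell^{-1}\epsilon^{4/(\ell+4)}\gtrsim r_1.$$
The last step uses $\ell\le2\min(d,L)$, and $\epsilon^{4/(\ell+4)}\ge e^{-4}$ when $\ell<d$.

The centered scores span the range of $H$, so $V$ determines $U$. By (1) and (6), $D(V)\ge\beta^4-1/p\ge1/512$. This example also settles (C2) for $d\ge4$.

*Condition* (C2), *with $d\le3$.* Take
$$\ell=d,\quad h=\epsilon^{-1/(d+12)},\quad\theta=h^{-4},\quad N=\lceil800h^{(d+4)/d}\rceil,\quad M=N^d.$$
Then $800h^{d+4}\le M\lesssim h^{d+4}$ and $M/\theta\lesssim1/\epsilon$. For $C_0$ large, therefore, $m\ge4N$ and $1/p\le\nu$.

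Round the numbers $1/2+i/(2N)$, $0\le i<N$, up to $m^{-1}\mathbb Z$. Their spacings are then at least $1/(4N)$. Let $\mathcal C$ be the $d$-fold product of this set. It has the required separation, and
$$\operatorname{var}(U)\succeq\theta\operatorname{var}(U|A=1)\succeq\theta\,\frac{N^2-1}{12(4N)^2}I_d\succeq\frac\theta{256}I_d.$$
Hence $\lambda_d\ge\theta/6144>\theta/6400\ge\nu$, which proves (5). Delete the first $d$ coordinates of (4) and apply Cauchy interlacing. This gives $\lambda_{d+1}\le\nu$ and
$$\sum_{k>d}\lambda_k^2\le2M\nu^2+\frac1p\le\frac{\theta^2}{32M}+\frac1p\le\epsilon.$$

Let $a=P(A=1|S)$, so that $Ea=\theta$. If $a\le1/2$, then $\operatorname{var}(U_1|S)\ge a(1-a)/4$, and the right side of (6) is $\gtrsim a^2$. If $a>1/2$, use $\operatorname{var}(U|S)\succeq a\operatorname{var}(U|S,A=1)$ and apply Lemma 5 to the law of $U$ given $S$ and $A=1$. The right side of (6) is then $\gtrsim M^{-4/(d+4)}\gtrsim\theta$.

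In either case it is $\gtrsim\theta a$ whenever $a\ge\theta/2$. Consequently,
$$Q(\Phi|S)\gtrsim\theta E[a1\{a\ge\theta/2\}]\ge\theta^2/2,\tag{7}$$
and $\theta^2=r_2$.

*Condition* (C3). Now let $U$ take the value $0$ with probability $\theta=\epsilon^{2/3}/2$, and each of the values $1,\ldots,d$ with probability $(1-\theta)/d$. All these probabilities are at least $\epsilon/2$. Let $A=1\{U=0\}$, and let $B$ be an independent fair sign.

Give $m'=\lfloor p\epsilon^{1/3}/2\rfloor$ components the label $(U,AB)$, and give the others the label $U$. For some vector-valued function $f$,
$$\Phi\cong(\alpha e_U,\ f(U),\ \beta AB),\qquad\alpha^2=\frac{p-m'}{2p}\ge\frac14,\quad\beta^2=\frac{m'}{4p}\in\Big[\frac{\epsilon^{1/3}}{16},\frac{\epsilon^{1/3}}8\Big].$$

The joint variance of the first two parts has rank $d$. Its $d$th eigenvalue is at least $\alpha^2\min_uP(U=u)\ge\epsilon/8$, because $\operatorname{var}(e_U)$ is a rank-one perturbation of the diagonal matrix of probabilities. The last part is uncorrelated with the others and has variance $\beta^2\theta\le\epsilon/16$. Thus (C3) holds, $\lambda_d>\lambda_{d+1}$, and $V$ is a function of $U$.

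With $a=P(A=1|S)$,
$$\|\operatorname{var}(\Phi|S)\|_{\rm HS}^2\ge\alpha^4a^2(1-a)^2+\beta^4a^2.$$
Since $\beta^4\gtrsim\theta$, this is again $\gtrsim\theta a$ whenever $a\ge\theta/2$. Hence (7) holds, and $\theta^2=r_3/4$. □

## 4. Sample-level implementation

Let $X_1,\ldots,X_n$, $n\ge2$, be fully observed independent copies of $X$. Let $\hat\Sigma=\hat\Sigma_{XX}/p$ be the sample variance of $\Phi$, with divisor $n$. Its eigenvalues $\hat\lambda_k$ and its leading rank-$d$ projection $\hat\Pi$ can be computed from Gram matrices as in [20, Section 3]. Put
$$t_n=\frac{600\log n}n,\qquad\hat\epsilon=2\hat\lambda_{d+1}+t_n,\qquad\hat K=\lceil\hat\epsilon^{-d/(d+4)}\rceil.$$
Cover the unit ball by $\hat K$ balls of radius $3\hat K^{-1/d}$. For a new subject, let $\hat S$ be the center nearest to its estimated scores $\hat\Pi\Phi$. We evaluate $D(\hat S)$ under the distribution of the new subject, holding the sample fixed.

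**Theorem 3.** *For every $p$, $d$ and distribution of $X$, with probability at least $1-n^{-2}$,*
$$D(\hat S)\le166\,\hat\epsilon^{4/(d+4)}\le166\,(4\lambda_{d+1}+3t_n)^{4/(d+4)}.$$

The first bound is observable, and no separation between eigenvalues is needed. The proof uses the standard regularized comparison of covariance operators; see [19].

**Proof of Theorem 3.** Write $t=t_n$. We claim that, with the stated probability,
$$\Sigma\preceq2\hat\Sigma+tI,\qquad\hat\Sigma\preceq2\Sigma+tI.\tag{8}$$
This is trivial if $t\ge1$. Otherwise let $\xi=(\Sigma+tI)^{-1/2}(\Phi-E\Phi)$ and $Y=(\xi,1)$. Then $\|Y\|^2\le b=5/t$ and $\|E(Y\otimes Y)\|_{\rm op}=1$.

For a random vector with these two properties and $n/b\ge20$, the intrinsic-dimension Bernstein inequality [22, Theorem 7.7.1] gives
$$P\{\|(E_n-E)(Y\otimes Y)\|_{\rm op}>1/4\}\le8b\exp\{-3n/(104b)\},$$
where $E_n$ is the sample mean. Here the summands have norm at most $b$, and their total variance is dominated by $nbE(Y\otimes Y)$, whose intrinsic dimension is at most $b$. The inequality extends to our Hilbert space by increasing finite-dimensional projections that retain the last coordinate.

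Since $n/b=120\log n$, this probability is at most $n^{-2}$. On the complementary event $\|E_n\xi\|\le1/4$, and hence
$$\|(\Sigma+tI)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+tI)^{-1/2}\|_{\rm op}\le\tfrac14+\tfrac1{16}<\tfrac12.$$
This proves (8).

By (8), $\|(I-\hat\Pi)\Sigma(I-\hat\Pi)\|_{\rm op}\le\hat\epsilon\le4\lambda_{d+1}+3t$. If $\hat\epsilon\le1$, apply (3) with the projection $\hat\Pi$. Otherwise use $D(\hat S)\le1$. □

## 5. Asymptotic results

### 5.1. Many random functions

We first obtain a conditional-independence counterpart of the theorem of Chamberlain and Rothschild [3]. The distribution and the kernels may vary with $p$. Note that $E(\Phi|S)$ encodes the conditional marginal distributions of all $p$ functions.

**Corollary 1.** *Fix $d$ and let $p\to\infty$. The following are equivalent.*

*(a) The $(d+1)$th eigenvalue of $\Sigma_{XX}$ is $o(p)$.*

*(b) There are random variables $S_p$ and $d$-dimensional affine subspaces $\mathcal A_p\subset\mathfrak M$ such that $D(S_p)\to0$ and $E\operatorname{dist}^2\{E(\Phi|S_p),\mathcal A_p\}\to0$.*

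*If that eigenvalue is bounded, then $D_d=O(p^{-4/(d+4)})$, and this order is attained.*

**Proof of Corollary 1.** Under (a), let $S_p$ be the summary in (3) with $K=\lceil(\lambda_{d+1}+1/p)^{-d/(d+4)}\rceil$. Then $D(S_p)\to0$. Take $\mathcal A_p=EW+\operatorname{ran}\Pi$. The expected squared distance is the trace of $\operatorname{var}\{E(W|S_p)\}$. This operator has rank below $K$ and is dominated by $\operatorname{var}(W)$, so its trace is at most $K\lambda_{d+1}\to0$.

Conversely, let $f$ be a unit vector orthogonal to the directions of $\mathcal A_p$. By the law of total variance,
$$\langle f,\Sigma f\rangle\le Q(\Phi|S_p)^{1/2}+E\operatorname{dist}^2\{E(\Phi|S_p),\mathcal A_p\}.$$
Now (a) follows from (1) and the min-max principle. The last assertion follows from Theorem 1, and from Theorem 2 with $\epsilon=C_0/p$. □

### 5.2. Many principal components

Taking $\epsilon=1/(d+1)$ in Theorems 1 and 2 removes every assumption on the spectrum.

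**Corollary 2.** *The supremum of $D_d$ over all $p$ and all distributions is $\asymp1/\log(d+1)$.*

Thus a number of components depending only on $\delta$ always reduces the residual dependence to $\delta$, and in the worst case this number is exponential in $1/\delta$. The exponential cost comes from restricting attention to principal components. In the examples of Theorem 2, Lemma 3 applied to $\Phi$ itself produces $d$ binary features with residual dependence at most $16\pi/d$.

## 6. Conclusion

We have determined, up to absolute constants, how much dependence can remain after conditioning on the leading nonlinear additive functional principal components, for three measures of the discarded spectrum. A small next eigenvalue guarantees approximate local independence if the scores are coarsened, with an exponent that deteriorates as $d$ grows. A small discarded variance gives a guarantee that is free of $d$.

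Two questions remain open. Our lower bounds require $p$ to be large relative to $1/\epsilon$, and better rates may hold for fixed $p$. For fixed $d$, Theorem 3 has the optimal order in $\lambda_{d+1}$, but we have not shown that its dependence on $n$ is optimal.
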